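\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}[definition]{Example}

\newcommand{\W}{\mathbf{W}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\Sq}{\mathbf{S}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\svdb}{\mbox{\sc svdb}}
\newcommand{\err}{\mbox{\sc Error}}
\newcommand{\minerror}{\mbox{\sc MinError}}
\newcommand{\PP}{P(\epsilon,\delta)}

\title{A query-by-query proof of the singular value bound\\ for the differentially-private matrix mechanism}
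\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The matrix mechanism answers a workload of linear queries under differential privacy by adding correlated noise. Li and Miklau showed that its total error is at least a simple function of the singular values of the workload.

This note derives their theorem, for all workloads and with the same constant, from the fact that correlated noise cannot help with a \emph{single} query. We replace the workload $\W$ by $\sqrt{\W^T\W}$, which has the same error, and add up the single-query bounds for its rows. Once the square root is defined, the proof consists of one identity and two uses of the Cauchy--Schwarz inequality for vectors.

The proof passes through a sharper lower bound, from which the necessity of the known condition for tightness can be read off.
\end{abstract}

\section{Introduction}

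Under differential privacy \cite{dmns}, related queries can often be answered more accurately together than separately. The matrix mechanism \cite{mm} does this by measuring a set of \emph{strategy} queries with independent noise and deriving the \emph{workload} answers from the measurements. How much can a good strategy save? The main theorem of Li and Miklau \cite{lm}, known as the singular value bound or SVD bound, sets a limit. It has become a standard benchmark for strategies \cite{hdmm} and a tool for proving them optimal or nearly so \cite{huu,lnt}.

The original proof studies the structure of an optimal strategy. A later one uses semidefinite programming \cite{huu}. The simplest earlier proof that we know bounds the trace norm of a product by the Frobenius norms of its factors, as in \cite{lnt}.

We start instead from the most basic lower bound available: a query that gives some cell the coefficient $s$ has error at least $s^2$, times a factor fixed by the privacy parameters. Summing this over the given queries may yield little. But different workloads can have the same error, and we are free to sum over any of them. In the workload $\sqrt{\W^T\W}$, the coefficients of the $j$th query on the $j$th cell add up to the sum of the singular values of $\W$. This observation has two consequences.

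\begin{itemize}
\item It proves the SVD bound in a few lines, with no optimal strategy, no duality and no inequality for the trace norm.
\item It shows that the minimum error exceeds the bound by at least an explicit sum of squares. The tightness criterion of \cite{lm} then needs no analysis of equality cases.
\end{itemize}

The theorem is Li and Miklau's, and our contribution is the route to it. The ingredients have precedents, notably workload equivalence \cite{lm} and a square-root calculation from quantum state discrimination \cite{montanaro,sentis}.

Sections~\ref{sec:def} and~\ref{sec:mm} fix notation. Section~\ref{sec:svdb} states the bound, and its entire proof is in Section~\ref{sec:proof}. Section~\ref{sec:analysis} treats tightness and looseness. Section~\ref{sec:compare} compares the proof with earlier ones, and Section~\ref{sec:related} gives further credit. The appendix proves the supplementary statements, none of which is used for the main theorem.

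\section{Definitions \& Background}\label{sec:def}

\subsection{Queries, workloads \& sensitivity}

A database is represented by a column vector $\x$ of $n$ cell counts. Adding or removing a record changes at most one count, by one. A \emph{linear query} is a real row vector of length $n$, and a \emph{workload} is a real $m\times n$ matrix $\W$ whose rows are queries. Its true answers are $\W\x$. We put no restriction on the shape or rank of $\W$, and rows may be zero or repeated.

\begin{definition}[Sensitivity]
The sensitivity $\Delta_\A$ of a matrix $\A$ is the largest Euclidean norm of a column of $\A$.
\end{definition}

\subsection{Linear algebra notation}

We write $\A^+$ for the Moore--Penrose pseudoinverse and $\|\M\|_F^2=\tr(\M^T\M)$ for the sum of the squared entries of $\M$. By the spectral theorem, $\W^T\W=\Q\diag(\lambda_1^2,\dots,\lambda_n^2)\Q^T$ with $\Q$ orthogonal and all $\lambda_i\ge0$. The $\lambda_i$ are the \emph{singular values} of $\W$, including zeros. The \emph{square root} of $\W^T\W$ is the $n\times n$ matrix
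\[
\Sq=\sqrt{\W^T\W}=\Q\diag(\lambda_1,\dots,\lambda_n)\Q^T .
\]
Throughout, $s_1,\dots,s_n$ denote the diagonal entries of $\Sq$. The main proof uses only two properties, both immediate from the definition:
\begin{equation}\label{eq:root}
\Sq^T\Sq=\W^T\W,\qquad s_1+\dots+s_n=\lambda_1+\dots+\lambda_n .
\end{equation}

\section{The $(\epsilon,\delta)$-Matrix Mechanism}\label{sec:mm}

We use the extended mechanism of \cite{lm}, in which strategies need not have full rank. Put $\PP=2\ln(2/\delta)/\epsilon^2$.

\begin{definition}[Matrix mechanism \cite{mm,lm}]
A $p\times n$ matrix $\A$ is a \emph{strategy} for $\W$ if $\W\A^+\A=\W$. With this strategy the mechanism releases
\[
\W\A^+(\A\x+\z)=\W\x+\W\A^+\z,
\]
where $\z$ has $p$ independent centered Gaussian entries of variance $\PP\Delta_\A^2$.
\end{definition}

The \emph{total error} is the expected squared distance between the released and true answers. Since the entries of $\z$ are independent and centered, it equals
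\begin{equation}\label{eq:error}
\err_\A(\W)=\mathbb{E}\|\W\A^+\z\|_2^2=\PP\,\Delta_\A^2\,\|\W\A^+\|_F^2 .
\end{equation}

\begin{definition}[Minimum total error]
$\minerror(\W)$ is the infimum of $\err_\A(\W)$ over all strategies $\A$ for $\W$.
\end{definition}

We will not need to know that this infimum is attained.

\section{The Singular Value Bound}\label{sec:svdb}

\subsection{Statement of the bound}

\begin{definition}[Singular value bound \cite{lm}]
For an $m\times n$ workload $\W$, let
\[
\svdb(\W)=\frac1n(\lambda_1+\dots+\lambda_n)^2 .
\]
\end{definition}

\begin{theorem}[{Li and Miklau \cite[Theorem 4.2]{lm}}]\label{thm:main}
Every workload $\W$ satisfies
\[
\minerror(\W)\ \ge\ \PP\,\svdb(\W).
\]
\end{theorem}

\subsection{Proof of the SVD bound}\label{sec:proof}

The idea is that a strategy for $\W$ also answers $\Sq$, with the same total error, and that the $j$th query of $\Sq$ alone costs at least $\PP s_j^2$.

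\begin{proof}
Let $\A$ be any strategy for $\W$. Since $\Sq^T\Sq=\W^T\W$,
\begin{equation}\label{eq:same}
\|\Sq\M\|_F=\|\W\M\|_F\quad\text{for every matrix $\M$ with $n$ rows.}
\end{equation}
Taking $\M=\I-\A^+\A$ gives $\Sq=(\Sq\A^+)\A$. Thus $s_j$ is the inner product of the $j$th row $\mathbf b_j$ of $\Sq\A^+$ with the $j$th column of $\A$, which has length at most $\Delta_\A$. By Cauchy--Schwarz, twice,
\begin{equation}\label{eq:chain}
\svdb(\W)=\frac1n\Big(\sum_{j=1}^n s_j\Big)^2
\ \le\ \sum_{j=1}^n s_j^2
\ \le\ \Delta_\A^2\sum_{j=1}^n\|\mathbf b_j\|_2^2
=\Delta_\A^2\|\W\A^+\|_F^2 ,
\end{equation}
where the last step is \eqref{eq:same} with $\M=\A^+$. By \eqref{eq:error}, the right side is $\err_\A(\W)/\PP$.
\end{proof}

\begin{example}
For the three range queries on two cells,
\[
\W=\begin{bmatrix}1&0\\0&1\\1&1\end{bmatrix},\qquad
\Sq=\frac12\begin{bmatrix}\sqrt3+1&\sqrt3-1\\ \sqrt3-1&\sqrt3+1\end{bmatrix}.
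\]
Measure error in units of $\PP$. Each query of $\W$ costs at least $1$, for a total of $3$. Each query of $\Sq$ costs at least $(\sqrt3+1)^2/4$, for a total of $2+\sqrt3=\svdb(\W)$. By Corollary~\ref{cor:tight} below, this is the minimum error.
\end{example}

The theorem also yields the \emph{supreme} SVD bound of \cite{lm}. For a nonempty set $\mu$ of cells, let $\mu(\W)$ consist of the corresponding columns of $\W$.

\begin{corollary}[\cite{lm}]\label{cor:proj}
$\minerror(\W)\ge\PP\max_\mu\svdb(\mu(\W))$.
\end{corollary}

Appendix~\ref{app:proj} gives the deduction.

\subsection{The bound under the $\epsilon$-matrix mechanism}

For $\epsilon$-differential privacy, the entries of $\z$ are Laplace variables of variance $2L^2/\epsilon^2$, where $L$ is the largest $L_1$ norm of a column of $\A$. The total error is then $(2L^2/\epsilon^2)\|\W\A^+\|_F^2$. Since $L\ge\Delta_\A$, inequality \eqref{eq:chain} shows that it is at least $(2/\epsilon^2)\,\svdb(\W)$.

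\section{Analysis of the SVD Bound}\label{sec:analysis}

In this section we keep the middle term of \eqref{eq:chain}, which we call the \emph{diagonal bound}. With $\bar s=\frac1n\sum_j s_j$, it is
\begin{equation}\label{eq:gap}
\sum_j s_j^2=\svdb(\W)+\sum_j(s_j-\bar s)^2 .
\end{equation}
The proofs for this section are in Appendix~\ref{app:analysis}.

\subsection{The tightness of the SVD bound}

The diagonal of $\Sq$ controls the minimum error from both sides. The upper estimate below, and the strategy achieving it, are from \cite[Section 5.2]{lm}.

\begin{theorem}\label{thm:sandwich}
Every workload $\W$ satisfies
\[
\sum_j s_j^2\ \le\ \frac{\minerror(\W)}{\PP}\ \le\ \Big(\max_j s_j\Big)\sum_j s_j .
\]
\end{theorem}

If the $s_j$ are all equal, both ends are $\svdb(\W)$. Otherwise the left end exceeds $\svdb(\W)$, by \eqref{eq:gap}. This recovers Li and Miklau's criterion.

\begin{corollary}[{\cite[Theorem 5.1]{lm}}]\label{cor:tight}
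Equality holds in Theorem~\ref{thm:main} exactly when $s_1=\dots=s_n$.
\end{corollary}

\subsection{The looseness of the SVD bound}

The SVD bound can be too small by a factor of $n$ \cite{lm}. For the single query $[1,0,\dots,0]$ it is $1/n$, while both ends of Theorem~\ref{thm:sandwich} equal $1$. The diagonal bound has a better worst case.

\begin{corollary}\label{cor:loose}
$\minerror(\W)\le\sqrt n\,\PP\sum_j s_j^2$.
\end{corollary}

\begin{example}
The diagonal bound and the supreme SVD bound are incomparable. For $\W=\diag(2,1)$ they are $5$ and $9/2$, respectively. For the single query $[2,1]$ they are $17/5$ and $4$.
\end{example}

\section{Comparison of Proofs}\label{sec:compare}

Li and Miklau \cite{lm} first obtain an optimal strategy from a semidefinite program and show that its columns may be given equal norms. They then decompose both $\W$ and $\A$, minimize over the singular values of $\A$, and control its singular vectors with a further lemma. Henzinger, Upadhyay and Upadhyay \cite{huu} derive the bound from a semidefinite characterization of the minimum error. Section~\ref{sec:proof} uses none of these steps.

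The closest competitor is the trace-norm proof. It rests on the classical fact that the singular values of $\B\A$ sum to at most $\|\B\|_F\|\A\|_F$ (see, e.g., \cite{srj}). Lebeda, Nikolov and Tang \cite[Appendix A]{lnt} give such a proof using two lemmas, a characterization of the trace norm and a matrix Cauchy--Schwarz inequality. For a fair comparison we write it in the shortest self-contained form we know. With a thin singular value decomposition $\W=\U\mathbf\Lambda\V^T$ and $\B=\W\A^+$,
\[
\sum_i\lambda_i=\tr(\U^T\B\A\V)\le\|\U^T\B\|_F\|\A\V\|_F\le\|\B\|_F\|\A\|_F\le\sqrt n\,\Delta_\A\|\B\|_F .
\]
This tests the factorization against the left and right singular vectors, applies Cauchy--Schwarz to matrices, removes the singular vectors by a contraction estimate, and compares the average column norm with the largest.

Our proof is related to this one through the polar decomposition, since $\Sq=\V\U^T\W$, and at this level of compression the two are of similar length. The simplification is in what they require.

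\begin{itemize}
\item No singular vectors enter our argument, so none have to be removed. The test matrices and the contraction estimate give way to the identity \eqref{eq:same}, and all spectral information is confined to \eqref{eq:root}.
\item The only estimate involving the strategy concerns one query and one cell. It is the case $m=1$ of the problem, and says that no strategy answers a lone query better than the Gaussian mechanism does.
\item The sensitivity is never replaced by an average. This is why the same line proves the stronger diagonal bound, and with it the necessity in Corollary~\ref{cor:tight}, without an optimal strategy or a study of equality cases.
\end{itemize}

\section{Related Work}\label{sec:related}

Li and Miklau \cite[Section 3.3]{lm} observed that workloads with the same matrix $\W^T\W$ have the same strategies and errors. Identity \eqref{eq:same} is that observation. The diagonal of $\sqrt{\W^T\W}$ also appears in their tightness criterion and upper bound, though not in their proof of the lower bound.

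Reducing a privacy lower bound to single queries is an established technique. Edmonds, Nikolov and Ullman \cite{enu} use it for data-independent mechanisms, and Nikolov and Tang \cite{nt} for unbiased ones. They bound the variance in every direction in order to compare those mechanisms with the best factorization. In robust statistics, Charikar, Steinhardt and Valiant \cite[Lemma 3.1]{csv} prove a covariance form of the inequality in Theorem~\ref{thm:main} one vector at a time, starting from the duality of the trace and operator norms.

The closest calculation comes from quantum state discrimination. For pure states with weighted Gram matrix $\mathbf G$, the square-root measurement \cite{hw} succeeds with probability $\sum_j(\sqrt{\mathbf G})_{jj}^2$. Montanaro \cite[Lemma 2.3]{montanaro} bounds this below by $(\tr\sqrt{\mathbf G})^2/n$, which is exactly the first inequality of \eqref{eq:chain}. Sent\'is et al.\ \cite{sentis} likewise single out $\sqrt{\mathbf G}$ among the matrices with Gram matrix $\mathbf G$, and give a matching upper bound when its diagonal is constant. Neither paper concerns privacy.

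We are not aware of an earlier proof of the SVD bound that sums single-query errors over the square-root workload. We do not claim the diagonal bound as a new matrix inequality. It can also be deduced from column-weighted trace-norm bounds such as those in \cite[Section 5]{lnt}, by scaling column $j$ in proportion to $s_j$.

\section{Conclusion}

The singular value bound follows from the sensitivity bound for one query, applied to each row of $\sqrt{\W^T\W}$. Singular values appear because their sum is the trace of that matrix. The bound is tight exactly when nothing is lost by averaging its diagonal.

\begin{thebibliography}{99}

\bibitem{csv}
M.~Charikar, J.~Steinhardt, and G.~Valiant.
Learning from untrusted data.
In \emph{STOC}, 2017. arXiv:1611.02315.

\bibitem{dmns}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith.
Calibrating noise to sensitivity in private data analysis.
In \emph{TCC}, 2006.

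\bibitem{enu}
A.~Edmonds, A.~Nikolov, and J.~Ullman.
The power of factorization mechanisms in local and central differential privacy.
In \emph{STOC}, 2020. arXiv:1911.08339.

\bibitem{hw}
P.~Hausladen and W.~K. Wootters.
A `pretty good' measurement for distinguishing quantum states.
\emph{J. Mod. Opt.}, 41:2385--2390, 1994.

\bibitem{huu}
M.~Henzinger, J.~Upadhyay, and S.~Upadhyay.
Almost tight error bounds on differentially private continual counting.
In \emph{SODA}, 2023. arXiv:2211.05006.

\bibitem{lnt}
C.~J. Lebeda, A.~Nikolov, and H.~Tang.
Weighted Fourier factorizations: Optimal Gaussian noise for differentially private marginal and product queries.
arXiv:2512.21499, 2025.

\bibitem{mm}
C.~Li, M.~Hay, V.~Rastogi, G.~Miklau, and A.~McGregor.
Optimizing linear counting queries under differential privacy.
In \emph{PODS}, 2010.

\bibitem{lm}
C.~Li and G.~Miklau.
Optimal error of query sets under the differentially-private matrix mechanism.
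In \emph{ICDT}, 2013. arXiv:1202.3399.

\bibitem{hdmm}
R.~McKenna, G.~Miklau, M.~Hay, and A.~Machanavajjhala.
HDMM: Optimizing error of high-dimensional statistical queries under differential privacy.
arXiv:2106.12118, 2021.

\bibitem{montanaro}
A.~Montanaro.
On the distinguishability of random quantum states.
\emph{Comm. Math. Phys.}, 273:619--636, 2007. arXiv:quant-ph/0607011.

\bibitem{nt}
A.~Nikolov and H.~Tang.
General Gaussian noise mechanisms and their optimality for unbiased mean estimation.
In \emph{ITCS}, 2024. arXiv:2301.13850.

\bibitem{sentis}
G.~Sent\'is, E.~Bagan, J.~Calsamiglia, G.~Chiribella, and R.~Mu\~noz-Tapia.
Quantum change point.
\emph{Phys. Rev. Lett.}, 117:150502, 2016. arXiv:1605.01916.

\bibitem{srj}
N.~Srebro, J.~Rennie, and T.~Jaakkola.
Maximum-margin matrix factorization.
In \emph{NIPS}, 2004.

\end{thebibliography}

\appendix

\section{Proofs}

\subsection{Column projections}\label{app:proj}

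\begin{proof}[Proof of Corollary~\ref{cor:proj}]
We restrict the strategy to the chosen cells, as in \cite{lm}. Let $\A$ be a strategy for $\W$, and put $\B=\W\A^+$, $\W_1=\mu(\W)$ and $\A_1=\mu(\A)$. Then $\W_1=\B\A_1$. Since $\A_1\A_1^+\A_1=\A_1$, the matrix $\A_1$ is a strategy for $\W_1$. Since $\A_1\A_1^+$ is an orthogonal projection,
\[
\|\W_1\A_1^+\|_F=\|\B\A_1\A_1^+\|_F\le\|\B\|_F .
\]
Also $\Delta_{\A_1}\le\Delta_\A$. Hence $\err_\A(\W)\ge\err_{\A_1}(\W_1)\ge\PP\,\svdb(\W_1)$ by Theorem~\ref{thm:main}.
\end{proof}

\subsection{Analysis of the SVD bound}\label{app:analysis}

\begin{proof}[Proof of Theorem~\ref{thm:sandwich}]
The lower estimate is contained in \eqref{eq:chain}. For the upper estimate take
\[
\A=\Q\diag\big(\sqrt{\lambda_1},\dots,\sqrt{\lambda_n}\big)\Q^T .
\]
Its pseudoinverse is obtained by inverting the nonzero numbers $\sqrt{\lambda_i}$, so $\Sq\A^+=\A$ and $\Sq\A^+\A=\Sq$. By \eqref{eq:same} with $\M=\I-\A^+\A$, the matrix $\A$ is a strategy for $\W$. As $\A^T\A=\Sq$, the $j$th column of $\A$ has squared length $s_j$. Therefore $\Delta_\A^2=\max_j s_j$ and
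\[
\|\W\A^+\|_F^2=\|\Sq\A^+\|_F^2=\|\A\|_F^2=\sum_j s_j .
\]
Substituting these values in \eqref{eq:error} gives the estimate.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:loose}]
In the upper estimate of Theorem~\ref{thm:sandwich}, use $\max_j s_j\le(\sum_j s_j^2)^{1/2}$ and $\sum_j s_j\le\sqrt n\,(\sum_j s_j^2)^{1/2}$.
\end{proof}

\end{document}
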